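# The Price of Correct Similarity Information in Ranking and Selection

Claude

*Autonomous unpublished manuscript*

The similarity selection index (S-index) smooths sample means over a similarity graph before selecting one of $k$ alternatives. We ask how much it can lose, relative to the sample means, when the graph is correct. If the graph is aligned with the true ranking, we find the worst-case probability of correct selection exactly. We also show that the convergence rate can shrink by a factor asymptotic to $k^2/3$, even under the optimal budget allocation. If instead similarity is a nonincreasing function of the difference between true values, there is no loss of rate when the estimates are equally precise. For such graphs, under a common variance, the optimal allocation loses at most an absolute constant factor, whereas the classical optimal allocation can lose a factor asymptotic to $k/2$. These guarantees hold for every amount of smoothing, and extend to graphs that are built from imperfect predictions and are not aligned.

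*Key words:* ranking and selection, similarity selection index, graph Laplacian, large deviations

## 1. Introduction

A ranking and selection procedure divides a simulation budget among finitely many alternatives, and then uses the output to name the best one. Established approaches include indifference-zone procedures (Kim and Nelson 2001), optimal computing budget allocation (Chen et al. 2000), and the optimization of large deviations rates (Glynn and Juneja 2004). When some alternatives are known to resemble each other, one can share information between them. This has been done through correlated priors (Frazier et al. 2009) and through smoothness constraints on a graph (Kocák and Garivier 2020, Thaker et al. 2022).

The *S-index* of Sun et al. (2019) and Zhou et al. (2024) takes another route. It smooths the sample means with the Laplacian of a similarity graph and selects the largest smoothed value. Zhou et al. (2024) characterize the optimal allocation for this rule and give an algorithm that learns it. Their notion of a correct graph is an *aligned* graph, in which similarity decreases as one moves away from an alternative in the true ranking.

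Two guarantees are available for the rule itself. On an aligned graph, the S-index selects correctly if the sample means rank all of the alternatives correctly. It also dominates the sample means if every suboptimal alternative has the best one as its least similar neighbor. These are Theorems 2 and 3 of Zhou et al. (2024), who point out that dominance fails for some aligned graphs. To our knowledge, the extent of this failure has not been studied.

We therefore ask how much harm a correct graph can do. We compare aligned graphs with the subclass of *kernel graphs*, whose weights have the form $f(|\mu_i-\mu_j|)$ for true values $\mu_i$ and a nonincreasing $f$. Every experiment in Zhou et al. (2024) starts from weights $e^{-|y_i^0-y_j^0|}$ computed from predictions $y^0$, so a kernel graph is what that recipe produces when the predictions are exact.

The *price* of a class of graphs is the largest factor by which the S-index can reduce the exponential convergence rate of the error probability. Table 1 summarizes our results.

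**Table 1.** Prices with $k$ alternatives and normal output.

| | Equally precise estimates | Optimal allocation for each rule, common variance | Same arbitrary allocation for both rules |
|---|---|---|---|
| Aligned graphs | $k(k-1)/2$ | $(1/3+o(1))k^2$ | $k^2-k-1$ |
| Kernel graphs | $1$ | $\Theta(1)$ | $(1/2+o(1))k$ |

Several ingredients of our analysis have a history. Aligned matrices are the Robinson matrices of the seriation literature, and the order-preserving property of their Laplacians underlies spectral seriation (Atkins et al. 1998). It is an instance of stochastic monotonicity (Keilson and Kester 1977). Chiquet et al. (2017) prove order preservation for $\ell_1$ fusion penalties with distance-decreasing weights. These results concern data that are ordered consistently with the graph, whereas we must handle data that are not. For this we use a discrete obstacle problem, similar in form to the divisible sandpile of Levine and Peres (2009).

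Our contributions are as follows:

- We show that, on an aligned graph, a suboptimal alternative can be selected only if its estimate reaches a certain weighted average of the estimates of better alternatives. We call this average its *benchmark*.
- We identify the least favorable aligned graphs. This gives the exact worst-case probability of correct selection (PCS) at every budget, and the first row of Table 1.
- We prove that, on a kernel graph, the true value of a benchmark exceeds that of its alternative by at least every gap between consecutive values above it. As a result, smoothing never reduces the rate under equally precise estimates.
- Under a common variance, we give an explicit allocation for kernel graphs whose rate is at least a constant fraction of the classical optimum. The classical allocation has no such guarantee.

Section 2 defines the prices and the benchmarks. Sections 3 and 4 treat aligned graphs and kernel graphs, Section 5 considers imperfect predictions, and Section 6 concludes. The proofs are in the Appendix.

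## 2. The S-index: Prices and Benchmarks

There are $k\ge2$ alternatives with values $\mu_1>\mu_2\ge\dots\ge\mu_k$. Write $\delta_j=\mu_1-\mu_j$, and call $\gamma_j=\mu_j-\mu_{j+1}$ the $j$th *gap*. For $w\in\mathbb R^k$, let $\bar w_a=(w_1+\dots+w_a)/a$ and $\operatorname{osc}(w)=\max_jw_j-\min_jw_j$. The coordinate vectors are $e_j$, and $\Phi$ is the standard normal cdf.

A similarity graph is a symmetric nonnegative matrix $S$ with zero diagonal. Its Laplacian is $L=D-S$, where $D$ is the diagonal matrix of row sums. Given estimates $y$, the vector of S-indices minimizes $\|z-y\|^2+z^TLz$, and equals

$$z=Qy,\qquad Q=(I+L)^{-1}.$$

We absorb the regularization parameter $\lambda$ of Zhou et al. (2024) into $S$, so our guarantees hold for every $\lambda$. The choice $S=0$ gives selection by sample means. Let $\mathrm{PCS}(S)=\mathbb P(z_1>z_i\text{ for all }i\ge2)$.

DEFINITION 1. The graph $S$ is *aligned* if $S_{j,n}\le\min\{S_{j,l},S_{l,n}\}$ whenever $j<l<n$. It is a *kernel graph* if $S_{i,j}=f(|\mu_i-\mu_j|)$ for all $i\ne j$, where $f:[0,\infty)\to[0,\infty)$ is nonincreasing.

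Every kernel graph is aligned. Define $P_i=Q(e_1-e_i)$ and $m_i=P_i^T\mu$, so that $z_1-z_i=P_i^Ty$. Suppose that alternative $j$ receives a fixed proportion $x_j>0$ of the budget, and that $y_j$ is the mean of independent $\mathcal N(\mu_j,\sigma_j^2)$ observations. If all $m_i>0$, normal tail estimates show that $1-\mathrm{PCS}(S)$ decays exponentially in the budget, with rate

$$R(x;S)=\min_{i\ge2}\frac{m_i^2}{2\sum_jP_{i,j}^2\sigma_j^2/x_j}.\tag{1}$$

Let $R^*(S)=\sup_xR(x;S)$. This is the allocation problem solved by Zhou et al. (2024), and $R^*(0)$ is that of Glynn and Juneja (2004).

DEFINITION 2. The *prices* of a class of graphs are the following suprema, taken over $\mu$, the variances, and the graphs in the class:

- $\pi_k^{\rm eq}=\sup R(x;0)/R(x;S)$, where $x_j\propto\sigma_j^2$;
- $\pi_k^{\rm opt}=\sup R^*(0)/R^*(S)$, where $\sigma_1=\dots=\sigma_k$;
- $\pi_k^{\rm any}=\sup R(x;0)/R(x;S)$, where $x$ is arbitrary.

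The vectors $P_i$ involve a matrix inverse and are hard to control directly. Our first result replaces them by simpler vectors.

THEOREM 1. *Let $S$ be aligned. For each $i\ge2$, there is a probability vector $p^i$, depending only on $S$, with*

$$p^i_1\ge\dots\ge p^i_{i-1}\ge0=p^i_i=\dots=p^i_k,$$

*such that the vectors $b_i=p^i-e_i$ have the following properties:*

*(a) For every $y$, if $z_i=\max_jz_j$, then $b_i^Ty\le0$.*

*(b) Each $P_i$ can be written as $\sum_{j\ge2}c_{i,j}b_j$ with coefficients $c_{i,j}\ge0$, not all zero.*

Throughout, $p^i$ denotes the vector constructed in Appendix A.2. We call $(p^i)^Ty$ the *benchmark* of alternative $i$, and $\rho_i=b_i^T\mu$ its *margin*. Since $p^i$ is nonincreasing,

$$\rho_i\ge\bar\mu_{i-1}-\mu_i\ge\frac{\delta_i}{i-1}>0.\tag{2}$$

In particular, $m_i=\sum_jc_{i,j}\rho_j>0$, so (1) applies to every aligned graph.

## 3. Worst-Case Performance on Aligned Graphs

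Theorem 1 suggests that the worst case occurs when every benchmark is an unweighted average. A single family of graphs approaches this situation for all alternatives at once. For $\beta>0$, let

$$S^\beta_{j,l}=\sum_{n=\max\{j,l\}}^k\beta^{k+1-n},\qquad j\ne l.$$

This graph is aligned. It is a sum of complete graphs on the nested sets $\{1,\dots,n\}$.

THEOREM 2. *If $\bar y_1>\bar y_2>\dots>\bar y_k$, then the S-index selects alternative 1 on every aligned graph. For any fixed distribution of $y$ with a density,*

$$\inf_{S\text{ aligned}}\mathrm{PCS}(S)=\lim_{\beta\to\infty}\mathrm{PCS}(S^\beta)=\mathbb P(\bar y_1>\bar y_2>\dots>\bar y_k).$$

*If the $y_j$ are independent $\mathcal N(\mu_j,\bar\sigma^2)$ variables, this value is*

$$\prod_{i=2}^k\Phi\left(\sqrt{\frac{i-1}{i}}\,\frac{\bar\mu_{i-1}-\mu_i}{\bar\sigma}\right).\tag{3}$$

For correct selection, then, only the running averages of the estimates need to be in order, and not the estimates themselves. Even so, the requirement is severe. Take $k=20$ and $\delta_2=\dots=\delta_k=5\bar\sigma$. The sample means select correctly with probability above $0.996$, while (3) is about $0.002$.

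THEOREM 3. *The prices of aligned graphs are*

$$\pi_k^{\rm eq}=\frac{k(k-1)}2,\qquad\pi_k^{\rm opt}=\left(\frac13+o(1)\right)k^2,\qquad\pi_k^{\rm any}=k^2-k-1.$$

A quadratic loss does not require large weights. Let $\delta_2=\dots=\delta_k$, join every pair of the first $k-1$ alternatives with weight $2$, and leave alternative $k$ isolated. Then $m_k=3\delta_2/(2k-1)$ and $P_{k,k}=-1$, so the loss under equally precise estimates is at least $(2k-1)^2/18$. The graph averages away the advantage of the best alternative and leaves the noise of its competitor intact.

## 4. Worst-Case Performance on Kernel Graphs

### 4.1. Equally Precise Estimates

A kernel graph can also pull the best alternative toward a large group of poor ones, through a chain of intermediate alternatives. However, a kernel that carries weight across a gap of length $\gamma$ also connects every competitor to all alternatives within distance $\gamma$ of it. The next result shows that the second effect always compensates for the first.

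THEOREM 4. *On every kernel graph, $\rho_i\ge\max\{\gamma_1,\dots,\gamma_{i-1}\}$ for all $i\ge2$.*

COROLLARY 1. *The following statements hold for kernel graphs:*

*(a) If $\operatorname{osc}(y-\mu)<\delta_2$, then the S-index selects alternative 1.*

*(b) If the $y_j$ are independent $\mathcal N(\mu_j,\bar\sigma^2)$ variables, then $\mathrm{PCS}(S)\ge1-(k-1)\Phi\big(-\delta_2/(\bar\sigma\sqrt2)\big)$.*

*(c) $\pi_k^{\rm eq}=1$ for every $k$.*

Part (a) is deterministic, and its threshold is the same as for the sample means. Part (b) is the usual Bonferroni guarantee, so the bound of $0.996$ in the example above holds for every kernel. By comparison, when $f$ is strictly decreasing, the dominance theorem of Zhou et al. (2024) applies only if $\delta_k\le2\delta_2$. Corollary 1 places no restriction on the values.

### 4.2. Allocations Designed for Sample Means

Efficient classical allocations give few samples to alternatives that are far from the best. This becomes risky when smoothing brings the best alternative close to them.

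THEOREM 5. *For kernel graphs, $\pi_k^{\rm any}=(1/2+o(1))k$. The lower bound holds even if the variances are equal, $x$ maximizes $R(\cdot\,;0)$, and the kernel is restricted to the family $f(d)=\lambda e^{-\beta d}$ with $\lambda,\beta>0$.*

### 4.3. Optimal Allocation

It is not evident that reallocating the budget can remove this loss. Sampling each alternative in proportion to $1/\rho_j^2$ can be too expensive, because many alternatives may have small margins. We show that such alternatives are either few or strongly pooled with each other, so that they can share their samples.

For $j\ge2$, let $\theta_j=(Q_{j,j}-Q_{1,j})/m_j$. Starting from $y=\mu$, one must raise $y_j$ by $1/\theta_j$ to make $z_j=z_1$. Define

$$N_1=\frac1{\delta_2^2},\qquad N_j=\frac1{\delta_j^2}+\frac{\theta_j}{\rho_j},\quad j\ge2.\tag{4}$$

THEOREM 6. *Let $S$ be a kernel graph and let the variances be equal. The allocation $x_j\propto N_j$ satisfies $R(x;S)\ge R^*(0)/24000$. Moreover, for all $k\ge3$,*

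$$\frac{28}{27}\le\pi_k^{\rm opt}\le24000.$$

We have not optimized the constant. Its significance is that it does not depend on $k$, $\mu$ or $f$. Theorems 5 and 6 together show that tailoring the allocation to the S-index can improve the rate by a factor of order $k$.

Some restriction on the variances is necessary. In the example that proves Theorem 5, letting $\sigma_1,\dots,\sigma_{k-1}\to0$ gives a loss of order $k$ even under the optimal allocation.

While the loss is bounded, the gain is not. Let $\delta_2=\dots=\delta_k$, $f(\delta_2)=0$ and $f(0)\to\infty$. The problem then reduces to a comparison of two averages, and $R^*(S)/R^*(0)\to(1+\sqrt{k-1})^2/4$.

## 5. Graphs Built From Imperfect Predictions

In practice, the kernel is applied to predictions $y^0$. The resulting graph need not be aligned, since even small prediction errors can exchange two suboptimal alternatives. Our guarantees only require the errors to be small relative to the top gap, after the best choice of location and scale.

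PROPOSITION 1. *Let $S_{i,j}=f(|y_i^0-y_j^0|)$ for $i\ne j$, with $f$ nonnegative and nonincreasing. Suppose that $\operatorname{osc}(\mu-\alpha y^0)\le\varepsilon\delta_2$ for some $\alpha\ne0$ and $\varepsilon<1/2$. Then the S-index selects alternative 1 whenever $\operatorname{osc}(y-\mu)<(1-2\varepsilon)\delta_2$. Each ratio in Definition 2 is at most $(1-2\varepsilon)^{-2}$ times the corresponding price of kernel graphs.*

## 6. Conclusion

Alignment makes the S-index consistent, but allows its convergence rate to fall by a factor of order $k^2$. Kernel graphs remove this loss entirely under equally precise estimates, and up to a constant under the optimal allocation with a common variance. This suggests that a procedure for updating the graph should aim to recover the distances between values as well as their order.

The best constant in Theorem 6 remains open. Our rates also concern fixed graphs and fixed proportions. An adaptive procedure that converges to those proportions need not share their rate (Li and Wan 2026), and its analysis would require additional arguments.

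## Appendix A: Construction and Properties of the Benchmarks

Let $u_a=(e_1+\dots+e_a)/a$. A nonincreasing probability vector $p$ supported on $\{1,\dots,i-1\}$ is a convex combination of $u_1,\dots,u_{i-1}$, with weights $a(p_a-p_{a+1})$. For a positive vector $s$, write $\|v\|_s^2=\sum_jv_j^2s_j^2$.

### A.1. Properties of the Laplacian

The first lemma is the calculation behind Theorem 2 of Zhou et al. (2024). We include it for completeness.

LEMMA 1. *Let $S$ be aligned. For all small enough $\epsilon>0$, the matrix $I-\epsilon L$ is stochastic and maps nonincreasing vectors to nonincreasing vectors. The same is true of $e^{-tL}$ for all $t\ge0$.*

*Proof.* The matrix is stochastic once $\epsilon\max_jD_{j,j}\le1$. Let $w$ be nonincreasing. For $l\notin\{j,j+1\}$, alignment gives

$$S_{j,l}(w_j-w_l)-S_{j+1,l}(w_{j+1}-w_l)\le\min\{S_{j,l},S_{j+1,l}\}(w_j-w_{j+1}).$$

The terms with $l\in\{j,j+1\}$ sum to $2S_{j,j+1}(w_j-w_{j+1})$. Hence

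$$(Lw)_j-(Lw)_{j+1}\le(D_{j,j}+D_{j+1,j+1})(w_j-w_{j+1}),$$

which proves the first claim. The second follows from $e^{-tL}=\lim_n(I-tL/n)^n$. □

LEMMA 2. *Partition the alternatives into groups. Suppose that the weights between groups tend to zero, and that the weights on a connected spanning subgraph of each group tend to infinity. Then $Q$ converges to the matrix $\Pi$ that averages within groups.*

*Proof.* Fix $y$. Since $z=Qy$ minimizes $\|z-y\|^2+z^TLz$, this objective is at most $\|\Pi y-y\|^2+o(1)$. Thus $z$ is bounded, and each of its limit points is constant on groups and no farther from $y$ than $\Pi y$. The only such vector is $\Pi y$. □

### A.2. Proof of Theorem 1

Fix $i\ge2$. Let $\mathcal K$ be the cone of nonincreasing vectors that vanish at $i,\dots,k$. For $\xi\ge0$, define

$$T_\xi(p)_j=\Big[p_j-\epsilon\big((I+L)p\big)_j-\epsilon S_{i,j}+\epsilon\xi\,1_{\{j=1\}}\Big]^+,\qquad j<i,$$

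and $T_\xi(p)_j=0$ for $j\ge i$.

By Lemma 1, for small $\epsilon$ the matrix $I-\epsilon(I+L)$ is $1-\epsilon$ times an order-preserving stochastic matrix. By alignment, $-S_{i,j}$ is nonincreasing in $j<i$. Therefore $T_\xi$ maps $\mathcal K$ into itself and is a contraction in the maximum norm.

Its unique fixed point $p=p(\xi)$ is continuous in $\xi$. For $j<i$, it satisfies

$$\big((I+L)p\big)_j+S_{i,j}\ge\xi\,1_{\{j=1\}},\quad\text{with equality if }p_j>0.\tag{5}$$

We have $p(0)=0$ and $(1+D_{1,1})p_1(\xi)\ge\xi-S_{i,1}$. Hence there is a smallest $\xi$ with $\mathbf 1^Tp(\xi)=1$, and we set $p^i=p(\xi)$.

Write $p=p^i$, and let $\{1,\dots,a\}$ be its support. For later use, (5) gives

$$p_j+\sum_lS_{j,l}(p_j-p_l)+S_{i,j}=0,\qquad2\le j\le a.\tag{6}$$

Let $v=(I+L)b_i$. For $j<i$, we have $v_j\ge0$ by (5). For $j>i$, alignment gives $v_j=S_{i,j}-\sum_{l<i}S_{l,j}p_l\ge0$. Since $\mathbf 1^Tv=0$,

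$$b_i^Ty=v^Tz=\sum_{j\ne i}v_j(z_j-z_i),$$

and (a) follows.

The last nonzero coordinate of $b_j$ is the $j$th, so $b_2,\dots,b_k$ form a basis of $\mathbf 1^\perp$. As $P_i\in\mathbf 1^\perp$, we can write $P_i=\sum_jc_{i,j}b_j$. The numbers $b_j^Ty$ can be prescribed arbitrarily, and by (a) we have $P_i^Ty>0$ whenever all of them are positive. This proves (b). □

### A.3. Proof of Theorem 4

Fix $i$. Let $p=p^i$ have support $\{1,\dots,a\}$, and write $p(E)=\sum_{j\in E}p_j$. Set $d_j=\mu_j-\mu_i$, so that $\rho_i=\sum_jp_jd_j$.

Take $n<i$ with $\gamma=\gamma_n>0$, and let $B=\{j\le a:d_j<\gamma\}$. We show that $\rho_i\ge\gamma$, and also that

$$p(B)\le p(\{1,\dots,n\}).\tag{7}$$

Both claims are immediate if $B$ is empty. Otherwise, since $d_n\ge\gamma$, the set $B$ is a final segment of $E=\{n+1,\dots,a\}$.

Sum (6) over $j\in E$. The terms with $l\in E$ cancel, the terms with $l>a$ are nonnegative, and $p(E)>0$. Therefore

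$$\sum_{j\in E}S_{i,j}<\sum_{j\in E}\sum_{l\le n}S_{j,l}p_l.$$

On the left, $S_{i,j}\ge f(\gamma)$ for $j\in B$. On the right, every pair $(j,l)$ straddles the gap, so $S_{j,l}\le f(\gamma)$. Hence

$$f(\gamma)|B|<f(\gamma)|E|\,p(\{1,\dots,n\}).$$

In particular $f(\gamma)>0$. Since $p$ is nonincreasing, we obtain

$$p(B)\le\frac{|B|}{|E|}<p(\{1,\dots,n\})\le1.$$

This proves (7), and also shows that $B\ne E$. Thus $d_{n+1}\ge\gamma$, and so $d_j\ge2\gamma$ for all $j\le n$. It follows that

$$\rho_i-\gamma=\sum_jp_j(d_j-\gamma)\ge\gamma\,p(\{1,\dots,n\})-\gamma\,p(B)\ge0.\qquad\square$$

### A.4. Further Bounds on the Margins

LEMMA 3. *Let $S$ be a kernel graph. If $s_1\le\delta_2$ and $s_j\le\delta_j$ for $j\ge2$, then $\|p^i\|_s^2\le2\rho_i^2$.*

*Proof.* Let $a<i$. By Theorem 4,

$$\frac{\delta_{a+1}^2}2=\int_0^{\delta_{a+1}}(\delta_{a+1}-t)\,dt\le\sum_{j\le a}\gamma_j(\delta_{a+1}-\delta_j)\le\rho_i\,a\,(\bar\mu_a-\mu_i).$$

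Hence $\|u_a\|_s^2\le\delta_{a+1}^2/a\le2\rho_i(u_a^T\mu-\mu_i)$. Now write $p^i$ as a convex combination of the $u_a$, and use the convexity of $\|\cdot\|_s^2$. □

LEMMA 4. *On a kernel graph with $k\ge3$, we have $\delta_i^2/\rho_i^2\le\frac k2\big(1-(2/k)^{1/4}\big)^{-3}$.*

*Proof.* Rescale so that $\delta_i=1$, and use the notation of Section A.3. We may assume that $\rho_i<\sqrt{2/k}$. Let $\eta=\sqrt{\rho_i}<(2/k)^{1/4}$ and $\Omega=\{j<i:d_j\ge\eta\}$. This set contains 1.

Let $\gamma=\gamma_n$ be the largest gap with index in $\Omega$. By Theorem 4, $0<\gamma\le\rho_i\le\eta$. Markov's inequality gives $p(\{1,\dots,n\})\le\rho_i/\eta=\eta$. By (7),

$$\sum_jp_j\min\{d_j,\gamma\}\ge(1-\eta)\gamma.$$

The intervals $[d_{j+1},d_j]$ with $j\in\Omega$ cover $[\eta,1]$ and have length at most $\gamma$. Since $p_j$ and $d_j$ are both nonincreasing, Chebyshev's sum inequality gives

$$\sum_jp_j(d_j-\gamma)^+\ge\frac1k\sum_{j\in\Omega}(d_j-\eta)\ge\frac1{k\gamma}\int_\eta^1(t-\eta)\,dt=\frac{(1-\eta)^2}{2k\gamma}.$$

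The two left-hand sides add up to $\rho_i$. The arithmetic-geometric mean inequality now yields $\rho_i^2\ge2(1-\eta)^3/k$. □

## Appendix B: Analysis of the Allocation (4)

Section B.1 collects elementary facts about the rates, which are also used in Appendix C. Sections B.2 and B.3 bound the accuracy and the cost of (4), and Section B.4 combines the two bounds.

### B.1. Properties of the Rates

Given $x$, let $s_j^2=2R(x;0)\sigma_j^2/x_j$. From (1),

$$s_1^2+s_j^2\le\delta_j^2\quad(j\ge2),\qquad\frac{R(x;0)}{R(x;S)}=\max_{i\ge2}\frac{\|P_i\|_s^2}{m_i^2}.\tag{8}$$

If $P_i$ is a nonnegative combination of vectors $v_j$ with $v_j^T\mu>0$, the triangle inequality gives, for any $s$,

$$\frac{\|P_i\|_s}{m_i}\le\max_j\frac{\|v_j\|_s}{v_j^T\mu}.\tag{9}$$

Now let all variances equal $\sigma^2$. Keeping only the term $j=i$ in the denominator of (1), and then summing over $i$, we obtain

$$x_i\ge2\sigma^2\theta_i^2R(x;S),\qquad\frac1{2\sigma^2R^*(S)}\ge\sum_{i\ge2}\theta_i^2.\tag{10}$$

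For $S=0$, the last sum is $H=\sum_{i\ge2}\delta_i^{-2}$, the usual complexity measure in best-arm identification (Audibert et al. 2010). Consequently, for any positive vector $N$ and $x\propto N$,

$$\sum_j\frac{P_{i,j}^2}{N_j}\le c\,m_i^2\ \text{ for all }i\ge2\quad\Longrightarrow\quad\frac{R^*(0)}{R(x;S)}\le\frac{c\sum_jN_j}H.\tag{11}$$

### B.2. Accuracy of the Allocation

Write $P_i=P_i^+-P_i^-$ for the decomposition into positive and negative parts. The vector $P_i$ is nonzero and sums to zero, so its minimum is negative. At a minimizing coordinate, $(I+L)P_i=e_1-e_i$ is negative. Hence

$$\min_jP_{i,j}=P_{i,i}=-\theta_im_i<0.\tag{12}$$

By Theorem 1(b), $P_{i,1}^-=0$ and $P_{i,j}^-\le c_{i,j}$ for $j\ge2$. Therefore

$$\sum_{j\ge2}P_{i,j}^-\rho_j\le m_i,\qquad\text{and in particular}\quad\theta_i\le1/\rho_i.\tag{13}$$

LEMMA 5. *On a kernel graph, the vector $N$ in (4) satisfies $\sum_jP_{i,j}^2/N_j\le3m_i^2$ for all $i\ge2$.*

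*Proof.* Let $s_j^2=1/N_j$. Theorem 1(b) gives $P_i^+\le\sum_jc_{i,j}p^j$ coordinatewise. By Lemma 3,

$$\|P_i^+\|_s\le\sqrt2\sum_jc_{i,j}\rho_j=\sqrt2\,m_i.$$

Next, we claim that $P_{i,j}^-\le\theta_jm_i$ for all $i,j\ge2$. Consider $y=\mu+te_j$ with $0\le t<1/\theta_j$. For $l\notin\{1,j\}$, we have $b_l^Ty\ge\rho_l>0$, so $l$ does not maximize $z$, by Theorem 1(a). Neither does $j$, because $z_1-z_j=m_j(1-t\theta_j)>0$. Thus $z_1-z_i=m_i+tP_{i,j}>0$ for every $i\ge2$, and letting $t\uparrow1/\theta_j$ proves the claim.

Combining the claim with $N_j\ge\theta_j/\rho_j$ and (13), we obtain

$$\|P_i^-\|_s^2\le\sum_{j\ge2}(P_{i,j}^-)^2\frac{\rho_j}{\theta_j}\le m_i\sum_{j\ge2}P_{i,j}^-\rho_j\le m_i^2.$$

The two parts of $P_i$ have disjoint supports, so the squared norms add. □

### B.3. Cost of the Allocation

LEMMA 6. *Let $S$ be a kernel graph and $\tau>0$. Define $J=\{i:4\tau\le\delta_i<5\tau\}$ and $K=|\{j:\delta_j<5\tau\}|$. Then*

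$$\sum_{i\in J}\frac{\theta_i}{\rho_i}\le\frac{56K}{\tau^2}.$$

*Proof.* Assume that $J$ is nonempty, and rescale $\mu$ and the argument of $f$ so that $\tau=1$. Let $n$ be the last index with $\delta_n<1$.

If $p^i(\{1,\dots,n\})>1/2$ for every $i\in J$, then $\rho_i\ge3/2$ on $J$, and (13) bounds the sum by $K$. We may therefore assume that some $i_0\in J$ has

$$q:=p^{i_0}(\{1,\dots,n\})\le1/2.$$

*Step 1: A test function.* Let $K_0=|\{j:\delta_j\le3\}|$ and $r_0=1/(2K_0)$. Call the interval $[\delta_j,\delta_{j+1}]$ *long* if $\gamma_j\ge r_0$. Let $g_j$ be the length of the part of $[0,\min\{\delta_j,1\}]$ that is covered by long intervals.

Then $g_1=0$, both $g$ and $\delta-g$ are nondecreasing, and $g_j$ equals a constant $G$ for $j>n$. The first $n\le K_0$ intervals cover $[0,1]$, and those that are not long have total length at most $1/2$. Hence $G\ge1/2$. In particular, one of these intervals is long, and Theorem 4 gives

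$$\rho_i\ge r_0,\qquad i\in J.\tag{14}$$

Among the finitely many numbers $\min\{|\delta_j-\delta_l|,1\}$ that are at least $r_0$, let $r$ maximize $rf(r)$. Put $F=rf(r)$.

If $g_j\ne g_l$, then a long interval lies between $\delta_j$ and $\delta_l$, so $|\delta_j-\delta_l|\ge r_0$. Also, $|g_j-g_l|\le\min\{|\delta_j-\delta_l|,1\}$. Since $f$ is nonincreasing,

$$S_{j,l}|g_j-g_l|\le F\qquad\text{for all }j,l.\tag{15}$$

*Step 2: The weight of distant edges.* We claim that

$$G\Big(1+\sum_{l:\,\delta_l>3}S_{j,l}\Big)\le K_0F,\qquad j\le n.\tag{16}$$

Let $p=p^{i_0}$ have support $\{1,\dots,a\}$. Since $q\le1/2$, we have $a>n$. Multiply (6) by $g_j$ and sum over $2\le j\le a$. Using $g_1=0$ and the symmetry of $S$, we obtain

$$\sum_{j\le a}g_jp_j\Big(1+\sum_{l>a}S_{j,l}\Big)+\sum_{l\le a}g_lS_{i_0,l}=\sum_{j,l\le a}p_jS_{j,l}(g_l-g_j).\tag{17}$$

Define

$$\kappa=1+\sum_{l>a}S_{n,l},\qquad\kappa'=\sum_{l\le a,\ \delta_l>3}S_{i_0,l}.$$

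For $n<j\le a<l$, we have $S_{j,l}\ge S_{n,l}$. Thus the left side of (17) is at least $G(1-q)\kappa+G\kappa'$.

On the right side, only terms with $j\le n$ can be positive. Fix such a $j$. By (15), the indices $l$ with $\delta_l\le3$ contribute at most $p_jK_0F$. If $l\le a$ and $\delta_l>3$, then $0\le\delta_{i_0}-\delta_l<2<\delta_l-\delta_j$, so $S_{j,l}\le S_{i_0,l}$. The right side is therefore at most $q(K_0F+G\kappa')$.

It follows that $G(1-q)(\kappa+\kappa')\le qK_0F$, and hence $G(\kappa+\kappa')\le K_0F$. Finally, the expression in parentheses in (16) is at most $\kappa+\kappa'$, because its terms satisfy $S_{j,l}\le S_{n,l}$ for $l>a$ and $S_{j,l}\le S_{i_0,l}$ for $l\le a$. This proves (16). In particular, $K_0F\ge G>0$.

*Step 3: A lower bound on $m_i$.* Consider $(Lg)_j=\sum_lS_{j,l}(g_j-g_l)$. By (15), the terms with $\delta_l\le3$ sum to at most $K_0F$ in absolute value. The remaining terms vanish if $j>n$. If $j\le n$, their sum lies in $[G-K_0F,0]$, by (16). Thus, with $\omega=3K_0F$,

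$$\operatorname{osc}(Lg)\le\omega-G.$$

Let $i\in J$. Since $e^{-tL}$ is stochastic, the function $t\mapsto(e_i-e_1)^Te^{-tL}g$ starts at $G$ and has derivative at least $-(\omega-G)$. Applying Lemma 1 to $g-\delta$ and $-g$, we obtain

$$(e_i-e_1)^Te^{-tL}\delta\ge(e_i-e_1)^Te^{-tL}g\ge\big(G-t(\omega-G)\big)^+.$$

Now $m_i=(e_i-e_1)^TQ\delta$ and $Q=\int_0^\infty e^{-t}e^{-tL}\,dt$. Using $e^{-t}\ge1-t$,

$$m_i\ge\int_0^{G/\omega}(1-t)\big(G-t(\omega-G)\big)\,dt\ge\int_0^{G/\omega}(G-t\omega)\,dt=\frac{G^2}{2\omega}\ge\frac1{24K_0F}.\tag{18}$$

*Step 4: Pooling within windows.* Cover $[4,5)$ by at most $2/r$ consecutive half-open intervals of length $r$. They divide $J$ into groups, and we call the nonempty groups *windows*. For a window $W$, let $\rho_W=\min_{l\in W}\rho_l$.

Let $i\in W$. Row $i$ of $(I+L)P_i=e_1-e_i$, together with (12) and (13), gives

$$1\ge\sum_lS_{i,l}(P_{i,l}-P_{i,i})\ge f(r)\sum_{l\in W}(P_{i,l}-P_{i,i})\ge f(r)\,m_i\Big(|W|\theta_i-\frac1{\rho_W}\Big).$$

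By (18), $|W|\theta_i\le1/\rho_W+24K_0r$. Consequently,

$$\sum_{i\in W}\frac{\theta_i}{\rho_i}\le\frac1{\rho_W^2}+\frac{24K_0r}{\rho_W}.\tag{19}$$

*Step 5: Summation over windows.* For $i\in J$, let $A_i=\sum_{j<i}(\delta_i-\delta_j)$. The definition of $K_0$ and (2) give

$$K_0\le A_i\le(i-1)\rho_i\le K\rho_i.\tag{20}$$

Thus $1/\rho_W\le K/K_0$, and the second terms in (19) sum to at most $(2/r)\cdot24rK=48K$.

For the first terms, choose in each window an index that attains $\rho_W$. Split these indices into two classes, according to whether their interval has an odd or even position. Consecutive indices $i<i'$ in one class satisfy $\delta_{i'}-\delta_i\ge r\ge r_0$. By (20),

$$A_{i'}\ge A_i+(i-1)r_0\ge A_i(1+r_0/\rho_i).$$

Using (14) and (20),

$$\frac1{A_i}-\frac1{A_{i'}}\ge\frac{r_0}{A_i(\rho_i+r_0)}\ge\frac{r_0}{2K\rho_i^2}.$$

For the last index of a class, the same bound holds with $1/A_{i'}$ replaced by zero. The sum telescopes, so each class contributes at most $2K/(r_0K_0)=4K$ to $\sum_W\rho_W^{-2}$. The total in (19) is at most $8K+48K=56K$. □

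### B.4. Proof of Theorem 6

Apply Lemma 6 with $\tau_n=(\delta_2/4)(5/4)^n$ for $n=0,1,\dots$. The corresponding sets $J$ partition $\{2,\dots,k\}$. Since $\delta_2<5\tau_n$, each count $K$ is at most twice the number of $j\ge2$ with $\delta_j<5\tau_n$. Therefore

$$\sum_{i\ge2}\frac{\theta_i}{\rho_i}\le112\sum_{j\ge2}\ \sum_{n:\,5\tau_n>\delta_j}\tau_n^{-2}\le112\cdot\frac{25}{1-16/25}\,H<7800H.$$

Hence $\sum_jN_j\le7802H$. Lemma 5 and (11) give $R^*(0)/R(x;S)\le3\cdot7802<24000$.

For the lower bound, take $\sigma=1$, $\delta_2=1$, $\delta_3=2+\epsilon$, and $\delta_j=1/\epsilon$ for $j\ge4$, where $\epsilon>0$ is small. Let $f=\beta\,1_{[0,1]}$.

The vector $P_2$ is a multiple of $e_1-e_2$, so $x_1+x_2\ge8R(x;S)$ for every $x$. By Lemma 2, $\theta_3\to1/(3/2+\epsilon)$ as $\beta\to\infty$. Letting $\beta\to\infty$ and then $\epsilon\to0$, and using the first part of (10), we find that the lower limit of $1/(2R^*(S))$ is at least $4+4/9$.

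For the sample means, allocate in proportion to $2$ for alternatives 1 and 2, and to $1/(\delta_j^2-1/2)$ for $j\ge3$. This shows that the upper limit of $1/(2R^*(0))$ is at most $4+2/7$. The ratio of the two bounds is $28/27$. □

## Appendix C: Other Proofs

### C.1. Proof of Theorem 2

Let $h_i=u_{i-1}-e_i$, for $i\ge2$, be the Helmert contrasts. Since $u_{n-1}-u_n=h_n/n$, the running averages of $y$ decrease strictly if and only if all $h_i^Ty>0$. The same identity gives

$$u_a-e_i=h_i+\sum_{n=a+1}^{i-1}\frac{h_n}n,\qquad a<i.\tag{21}$$

Each $b_i$ is a convex combination of these vectors. By Theorem 1(b), on an aligned graph each $P_i$ is therefore a nonzero, nonnegative combination of $h_2,\dots,h_k$. This proves the first claim, and the lower bound on PCS.

The Laplacian of the unit-weight complete graph on $\{1,\dots,n\}$ sends $h_i$ to $nh_i$ if $n\ge i$, and to zero otherwise. Thus $h_i$ is an eigenvector of the Laplacian of $S^\beta$, with eigenvalue $\Lambda_i=\sum_{n\ge i}n\beta^{k+1-n}$. By (21) with $a=1$,

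$$(1+\Lambda_i)P_i=h_i+\sum_{n=2}^{i-1}\frac{1+\Lambda_i}{1+\Lambda_n}\,\frac{h_n}n\longrightarrow h_i\qquad\text{as }\beta\to\infty.\tag{22}$$

If $y$ has a density, then all $h_i^Ty$ are almost surely nonzero. Dominated convergence gives $\mathrm{PCS}(S^\beta)\to\mathbb P(h_i^Ty>0\text{ for all }i\ge2)$.

The $h_i$ are orthogonal, with $\|h_i\|^2=i/(i-1)$. In the normal case the variables $h_i^Ty$ are therefore independent, which yields (3). □

### C.2. Proof of Theorem 3

By Section C.1, we may apply (9) with $v_j=h_j$. Together with (8) and (22), this gives, for every $\mu$, $x$ and set of variances,

$$\sup_{S\text{ aligned}}\frac{R(x;0)}{R(x;S)}=\max_{i\ge2}\frac{\|h_i\|_s^2}{(h_i^T\mu)^2}.\tag{23}$$

Recall that $h_i^T\mu\ge\delta_i/(i-1)$, with equality in the slippage configuration $\delta_2=\dots=\delta_k$.

*Equally precise estimates.* Here $s_j^2=\delta_2^2/2$ for all $j$. The $i$th ratio in (23) is at most $i(i-1)/2$, with equality under slippage.

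*Arbitrary allocations.* By (8),

$$\|h_i\|_s^2=s_i^2+\frac1{(i-1)^2}\sum_{j<i}s_j^2\le\delta_i^2\Big(1+\frac{i-2}{(i-1)^2}\Big).$$

The $i$th ratio is thus at most $(i-1)^2+i-2\le k^2-k-1$. Equality is approached under slippage with equal variances, $x_2=\dots=x_k$ and $x_1\to1$.

*Optimal allocations.* Take $N_1=k^{3/2}/\delta_2^2$ and $N_j=((j-1)^2+k^{3/2})/\delta_j^2$ for $j\ge2$. Then

$$\sum_j\frac{h_{i,j}^2}{N_j}\le\frac{\delta_i^2}{(i-1)^2}\Big(1+\frac{i-1}{k^{3/2}}\Big)\le(1+k^{-1/2})(h_i^T\mu)^2.$$

Since $(j-1)^2$ is increasing and $\delta_j^{-2}$ is nonincreasing, Chebyshev's sum inequality gives $\sum_jN_j\le(k^2/3+2k^{3/2})H$. The upper bound follows from (9) and (11).

For the lower bound, take $\delta_2=\dots=\delta_k=1$ and $\sigma=1$. On $S^\beta$, (22) gives $\theta_i\to i-1$. By (10),

$$\liminf_{\beta\to\infty}\frac1{2R^*(S^\beta)}\ge\sum_{i=2}^k(i-1)^2=\Big(\frac13+o(1)\Big)k^3.$$

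The allocation with $x_1=\sqrt{k-1}\,x_j$ for all $j\ge2$ shows that $1/(2R^*(0))\le(1+\sqrt{k-1})^2$. Dividing the two bounds completes the proof. □

### C.3. Proof of Corollary 1

By Theorem 4, $\rho_i\ge\gamma_1=\delta_2$. Since $b_i$ is a difference of probability vectors, $b_i^Ty\ge\rho_i-\operatorname{osc}(y-\mu)$. Part (a) now follows from Theorem 1(a).

We also have $\|b_i\|^2=1+\|p^i\|^2\le2$. Part (b) follows from a union bound over the events $\{b_i^Ty\le0\}$.

For (c), we have $s_j^2=\delta_2^2/2$ in (8), so $\|b_i\|_s^2\le\delta_2^2\le\rho_i^2$. By (9), $\pi_k^{\rm eq}\le1$. The kernel $f=0$ gives equality. □

### C.4. Proof of Theorem 5

With $s$ as in (8), Lemma 3 gives $\|b_i\|_s^2\le\delta_i^2+2\rho_i^2$. By (9) and Lemma 4,

$$\pi_k^{\rm any}\le2+\frac k2\big(1-(2/k)^{1/4}\big)^{-3},\qquad k\ge3.$$

For the lower bound, let $k$ be large and $n=\lfloor\sqrt{2k}\rfloor$. Set

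$$\delta_j=\min\{j-1,n\}\quad(j<k),\qquad\delta_k=n+1+\frac1k,\qquad f(d)=e^{\beta(1+1/(2k)-d)}.$$

As $\beta\to\infty$, the weights $S_{j,j+1}$ with $j<k-1$ tend to infinity, while all weights at alternative $k$ tend to zero. By Lemma 2, $P_k\to u_{k-1}-e_k$, and so

$$m_k\to1+\frac1k+\frac{n(n+1)}{2(k-1)}=2+o(1).$$

Take equal variances and let $x$ maximize $R(\cdot\,;0)$. At this allocation, the $k-1$ pairwise rates are equal (Glynn and Juneja 2004). Hence $s_1^2+s_j^2=\delta_j^2$ for every $j\ge2$, and in particular $s_k^2\ge\delta_k^2-\delta_2^2\ge n^2$. By (8),

$$\liminf_{\beta\to\infty}\frac{R(x;0)}{R(x;S)}\ge\frac{n^2}{(2+o(1))^2}=\Big(\frac12+o(1)\Big)k.\qquad\square$$

### C.5. Proof of Proposition 1

Let $\nu=\alpha y^0$. For $j\ge2$,

$$\nu_1-\nu_j\ge\delta_j-\varepsilon\delta_2\ge(1-\varepsilon)\delta_j.$$

Thus alternative 1 is also the unique best under $\nu$. After relabeling the other alternatives, $S$ is a kernel graph for $\nu$.

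Let $b_j$ be the vectors of Theorem 1 for this labeling. By Theorem 4, $b_j^T\nu\ge(1-\varepsilon)\delta_2$, where $\delta_2$ still denotes the top gap of $\mu$. Since $|b_j^T(\mu-\nu)|\le\varepsilon\delta_2$,

$$b_j^T\mu\ge\frac{1-2\varepsilon}{1-\varepsilon}\,b_j^T\nu\ge(1-2\varepsilon)\delta_2.$$

The first claim follows as in Corollary 1(a).

By Theorem 1(b), we also have $P_i^T\mu\ge\frac{1-2\varepsilon}{1-\varepsilon}P_i^T\nu>0$. Let $R_\mu$ and $R_\nu$ denote the rate (1) under the two vectors of values. For every $x$,

$$R_\mu(x;S)\ge\Big(\frac{1-2\varepsilon}{1-\varepsilon}\Big)^2R_\nu(x;S),\qquad R_\nu(x;0)\ge(1-\varepsilon)^2R_\mu(x;0).$$

Both inequalities are preserved by taking suprema over $x$. Combining them with the prices of kernel graphs, applied to $\nu$, proves the second claim. □
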